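# Identifiability of theme dictionary models via cancellation

Claude

*Autonomous unpublished manuscript*

**Summary.** In the theme dictionary model of Deng, Geng and Liu, a basket is the sum of independently selected multisets of items, called themes. Their main theorem states that the distribution of a basket determines the themes and their selection probabilities. We give a one-paragraph proof for finite dictionaries of non-empty themes with probabilities strictly between 0 and 1. We cancel the factors that two generating functions share and compare two coefficients, so the ways of splitting a basket into themes never enter. Themes may overlap and may repeat items. The published statement also admits probabilities 0 and 1. We show that it fails at each of these values, and determine exactly which dictionaries then have the same distribution.

*Keywords*: Identifiability; Market basket analysis; Power product expansion; Probability generating function; Theme dictionary model

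## 1. Introduction

When data record only the total of several hidden contributions, one must ask whether the contributions can be told apart. Market basket data are a standard example. A basket holding bread and butter may reflect two unrelated purchases or one joint purchase, and the receipt does not say which. The *theme dictionary model* (TDM) of Deng *et al.* (2014) describes such data by a list of item groups, each entering a basket independently with its own probability. Their theorem 1 says that the ambiguity disappears at the population level: the distribution of the baskets determines the list and the probabilities.

The original proof sorts each dictionary into layers, beginning with the themes that contain no other theme, and matches the layers by induction. The first layer is easy, because its themes can be produced in only one way. A theme in a later layer may also be assembled from smaller themes, and the inductive step accounts for this through an auxiliary monotone function of the selection odds. Fang and Ying (2019) proved identifiability for a different model, with ordered patterns and latent classes, under further conditions that include the absence of repeated items within a pattern. They used Kruskal's theorem together with an induction over patterns.

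We remove the alternative assemblies instead of accounting for them. If two dictionaries give the same distribution, every theme on which they agree can be cancelled from their generating functions. A shortest remaining theme can then be produced in only one way. In effect, the first-layer case of the original argument becomes the whole proof.

The closest algebraic work is on *power product expansions*. Ritt (1930) showed that an analytic function with value 1 at the origin has a unique expansion $\prod_n(1+c_nz^n)$, and Feld and Newman (1930) treated two variables. Cigler (2020) recalls a short recursive proof for formal series in one variable. After normalization, identifiability of the TDM is a multivariate case of this uniqueness property. We claim no novelty for that property, or for the familiar device of cancelling equal factors and inspecting a lowest order term. The idea of comparing a minimal theme with the empty basket is due to Deng *et al.* (2014). Our contribution is to combine these ideas into a shorter proof, which invokes none of the cited results, and to settle the boundary cases.

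Section 2 gives the model and the theorem, and Section 3 treats probabilities 0 and 1. Section 4 compares the proof with earlier arguments, and Section 5 closes with a related model. The proofs are in Appendix A.

## 2. Theme dictionary model

Fix $p$ items. A *theme* is a non-zero vector $\alpha=(n_1^\alpha,\ldots,n_p^\alpha)$ of non-negative integers, which count the copies of each item. Its *length* is $L(\alpha)=\sum_j n_j^\alpha$. We also write themes as words, so that $A^2B$ consists of two copies of $A$ and one of $B$. The empty theme is excluded because selecting it would have no observable effect.

A *dictionary* $(\mathcal D,\boldsymbol\theta)$ is a finite, possibly empty, set $\mathcal D$ of themes with probabilities $\boldsymbol\theta=\{\theta_\alpha\}_{\alpha\in\mathcal D}$. An *observation* is the random vector

$$
O=\sum_{\alpha\in\mathcal D}I_\alpha\,\alpha ,
$$

where the $I_\alpha\sim\mathrm{Bernoulli}(\theta_\alpha)$ are independent. This is the model $\mathrm{TDM}(\mathcal M_B,\mathcal T)$ of Deng *et al.* (2014). Let $\mathcal P_{\boldsymbol\theta}$ denote the distribution of $O$, and put $x^\alpha=\prod_j x_j^{n_j^\alpha}$. By independence, the generating function of $O$ is the polynomial

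$$
E[x^O]=\prod_{\alpha\in\mathcal D}(1-\theta_\alpha+\theta_\alpha x^\alpha). \tag{1}
$$

For example, the dictionary $\{A,B,AB\}$ can produce the basket $AB$ in two ways, but each of its themes contributes just one factor to equation (1).

*Theorem 1.* Let $(\mathcal D_1,\boldsymbol\theta_1)$ and $(\mathcal D_2,\boldsymbol\theta_2)$ be dictionaries with all probabilities in $(0,1)$. If $\mathcal P_{\boldsymbol\theta_1}=\mathcal P_{\boldsymbol\theta_2}$, then $\mathcal D_1=\mathcal D_2$ and $\boldsymbol\theta_1=\boldsymbol\theta_2$.

The proof is in Appendix A.1. The original statement also assumes that the two dictionaries have the same set of possible observations. We do not need this as a separate hypothesis.

## 3. Probabilities on the boundary

Deng *et al.* (2014) define the model with $0\leqslant\theta_\alpha\leqslant1$. Their proof, however, divides by $1-\theta_\alpha$, and it detects a theme through the positive probability of selecting it. Neither end point can be allowed in theorem 1, even with their additional hypothesis.

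To see this, take the pair

$$
\mathcal D_1=\{A,A^2,A^3,A^7\},\qquad \mathcal D_2=\{A,A^2,A^4,A^6\},
$$

which Fang and Ying (2019) used to show that different dictionaries can have the same possible observations. In both, the sums of subsets give every number of copies of $A$ from 0 to 13. Assign the probabilities $(\tfrac12,\tfrac12,\varepsilon,\varepsilon)$ to each dictionary, in the order listed. Then

(a) for $\varepsilon=0$, both observations are uniform on $\{0,1,2,3\}$, and

(b) for $\varepsilon=1$, both are uniform on $\{10,11,12,13\}$.

These examples exhibit the only two obstructions: a theme that is never selected is invisible, and themes that are always selected are seen only through their sum. For a dictionary with probabilities in $[0,1]$, define

$$
\mathcal D^*=\{\alpha\in\mathcal D:0<\theta_\alpha<1\},\qquad
\sigma=\sum_{\alpha\in\mathcal D:\ \theta_\alpha=1}\alpha ,
$$

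and let $\boldsymbol\theta^*$ be the restriction of $\boldsymbol\theta$ to $\mathcal D^*$.

*Theorem 2.* Two dictionaries with probabilities in $[0,1]$ satisfy $\mathcal P_{\boldsymbol\theta_1}=\mathcal P_{\boldsymbol\theta_2}$ if and only if $\mathcal D_1^*=\mathcal D_2^*$, $\boldsymbol\theta_1^*=\boldsymbol\theta_2^*$ and $\sigma_1=\sigma_2$.

The proof is in Appendix A.2. Together, theorems 1 and 2 describe everything that the distribution determines over the whole parameter range of the original model.

## 4. Comparison with earlier proofs

Write $\xi_\alpha=\theta_\alpha/(1-\theta_\alpha)$, with $\xi_\alpha=0$ outside the dictionary. When written out, the inductive step of Deng *et al.* (2014) rests on the identity

$$
\frac{P(O=\alpha)}{P(O=0)}=\xi_\alpha+\sum_S\prod_{\beta\in S}\xi_\beta , \tag{2}
$$

where $S$ ranges over the sets of two or more themes with sum $\alpha$. The induction shows that the sum over $S$ is the same for both dictionaries. The recursion in Cigler (2020) has the same form: the coefficient of $z^n$ is the new parameter plus a contribution from the factors already found. To apply it here, one would also normalize equation (1) and order the multivariate monomials.

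In Appendix A.1 the sum in equation (2) never arises, because the factors that would produce it have been cancelled. The proof needs no layers, odds, auxiliary function or infinite series. Its only extremal step is the choice of one shortest theme. Table 1 lists the differences. The saving is larger against the original proof than against the classical recursion, which is already brief.

**Table 1.** Ingredients of the three arguments

| *Ingredient* | *Deng et al. (2014)* | *Power product recursion* | *Appendix A.1* |
|---|---|---|---|
| Conversion to odds | Yes | Yes | No |
| Contribution of smaller themes | Auxiliary function | Partial products | Cancelled |
| Organization | Induction over layers | Recursion over monomials | One shortest theme |
| Coefficients compared | One per theme, and the constant | One per monomial | Two in all |

## 5. Discussion

Identifiability of the TDM follows from independence of the selections and from the fact that a shortest theme contains no other. The result concerns exact distributions. It gives no finite sample guarantee, and we have not considered the two theorems on Monte Carlo sampling in Deng *et al.* (2014).

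Generating functions also handle the random-selection model, whose identifiability those authors state without a detailed proof. In that model, independent draws yield theme $\alpha$ with probability $\theta_\alpha>0$ or a stopping symbol with probability $\theta_\tau>0$. The observation is the sum of the themes drawn before the first stop. For $x\in[0,1]^p$, summing a geometric series gives

$$
G(x)=E[x^O]=\frac{\theta_\tau}{1-\sum_\alpha\theta_\alpha x^\alpha}.
$$

Hence $\theta_\tau=G(0)$ and $\sum_\alpha\theta_\alpha x^\alpha=1-G(0)/G(x)$, which determines the themes and their probabilities.

## Appendix A

### A.1. Proof of theorem 1

Set $\theta_{i,\alpha}=0$ for $\alpha\notin\mathcal D_i$, which only adds factors equal to 1 to equation (1). As $\mathcal D_i=\{\alpha:\theta_{i,\alpha}>0\}$, it suffices to show that the finite set $\Delta=\{\alpha:\theta_{1,\alpha}\neq\theta_{2,\alpha}\}$ is empty. The two generating functions are equal, and their factors indexed outside $\Delta$ are the same non-zero polynomials. Cancelling these leaves

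$$
\prod_{\beta\in\Delta}(1-\theta_{1,\beta}+\theta_{1,\beta}x^\beta)=\prod_{\beta\in\Delta}(1-\theta_{2,\beta}+\theta_{2,\beta}x^\beta).
$$

If $\Delta$ is not empty, let $\alpha$ be a shortest member. For every other $\beta\in\Delta$, the monomial $x^\beta$ does not divide $x^\alpha$, so the factor indexed by $\beta$ contributes only its constant term to the coefficients of $1$ and $x^\alpha$. With $C_i=\prod_{\beta\in\Delta\setminus\{\alpha\}}(1-\theta_{i,\beta})>0$, these two coefficients give

$$
(1-\theta_{1,\alpha})C_1=(1-\theta_{2,\alpha})C_2,\qquad \theta_{1,\alpha}C_1=\theta_{2,\alpha}C_2 .
$$

Adding the equations yields $C_1=C_2$. The second then yields $\theta_{1,\alpha}=\theta_{2,\alpha}$, contradicting $\alpha\in\Delta$. ∎

### A.2. Proof of theorem 2

Almost surely, an observation from dictionary $i$ is $O_i=\sigma_i+O_i^*$, where $O_i^*$ is an observation from $(\mathcal D_i^*,\boldsymbol\theta_i^*)$. This proves sufficiency. For necessity, note that $O_i^*$ has non-negative co-ordinates and equals 0 with probability $\prod_{\alpha\in\mathcal D_i^*}(1-\theta_{i,\alpha})>0$. Thus $\sigma_i$ is the co-ordinatewise minimum of the support of $O_i$. If $O_1$ and $O_2$ have the same distribution, it follows that $\sigma_1=\sigma_2$, and hence that $O_1^*$ and $O_2^*$ have the same distribution. Theorem 1 gives $\mathcal D_1^*=\mathcal D_2^*$ and $\boldsymbol\theta_1^*=\boldsymbol\theta_2^*$. ∎
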